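# Exact Resolution of the Distributionally Robust Free Energy Principle, and Its Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A free energy minimizing agent can guard against a wrong model by planning for every environment in an ambiguity set. This requires maximizing a convex functional, a task that convex duality does not cover. Shafiei, Jesawada, Friston and Russo reduced it to a scalar program for Kullback–Leibler (KL) balls and bounded costs. Here, we treat unbounded costs and general $\varphi$-divergence balls. For KL balls we give an exact formula on every standard Borel state space. It shows that the scalar program can be wrong on discrete spaces, and on finite spaces the correction takes near-linear time. For atomless models, every $\varphi$-divergence has an exact convex dual in two scalars. For finite models we prove a dichotomy among effectively given divergences with monotone $t\varphi''(t)$: the optimal policy is computable in polynomial time if this function is nonincreasing, and is NP-hard to compute otherwise. Unless P = NP, KL is the only Cressie–Read divergence of rational order that is both usable on continuous spaces and tractable on finite ones.

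## Introduction

The model that an agent learns rarely matches the environment in which it acts. The distributionally robust free energy principle of Shafiei et al. [1], DR-FREE, accounts for this by minimizing over policies the largest free energy produced by any environment close to the trained model. Its main result is a resolution engine. The inner maximum, called the cost of ambiguity, equals the ambiguity radius plus the value of a scalar convex program, and the optimal policy is a soft-max of this cost.

That result assumes bounded densities and state costs, and it is tied to KL balls. The objective contains the same divergence as the constraint, so it becomes linear when the constraint is active. For a $\chi^2$, Hellinger or Jensen–Shannon ball this cancellation is lost. Even for a KL ball the constraint need not be active if the state space is discrete, although the result of [1] is stated for such spaces too.

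Here we address these limitations. We determine the KL cost of ambiguity without boundedness assumptions, for any trained model. We then turn to other divergences, obtaining an exact dual for atomless models and a complexity threshold for finite ones. In each case the soft-max policy built from the exact cost is optimal. Sec. S2 of the Supplementary Information discusses earlier work, Sec. S3 gives the formal statements and Sec. S4 proves them.

## Results

**The cost of ambiguity.** Fix a time-step, a state and an action. Let $\mu$ be the trained model of the next state, $q$ the generative model, $c$ the cost-to-go and $\eta\in(0,\infty)$ the radius. We assume only that $\mu\ll q$ and that $c$ takes values in $[0,\infty]$. The cost of ambiguity is

$$\Phi=\sup\{F(p):D_\varphi(p\|\mu)\le\eta\},\qquad F(p)=D_{\rm KL}(p\|q)+\mathbb E_p[c].\tag{1}$$

It depends on $q$ and $c$ only through $f=c+\ln(d\mu/dq)$.

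**The KL cost of ambiguity has an exact formula on every state space.** Define

$$L=\inf_{\alpha>0}\big\{\alpha\eta+\alpha\ln\mathbb E_\mu[e^{f/\alpha}]\big\}.\tag{2}$$

The formula of [1] is $\Phi=\eta+L$. We show that it holds whenever $\mu$ is not purely atomic, even if $f$ is unbounded. For example, for Gaussians $\mu,q$ with a common covariance and $c=0$, it gives $\Phi=(\sqrt\eta+\sqrt{D_{\rm KL}(\mu\|q)})^2$. If $\mu$ is purely atomic, then

$$\Phi=\min\{\eta+L,\;T\},\qquad T=\sup_{p\ll\mu,\ |\operatorname{supp}p|\le2}\big\{\min(\eta,D_{\rm KL}(p\|\mu))+\mathbb E_p[f]\big\}.\tag{3}$$

On $n$ states, $T$ is strictly smaller than $\eta+L$ exactly when the radius exceeds an explicit threshold. Although $T$ involves all pairs of states, it can be found in time nearly linear in $n$ (Theorem 1).

**Omitting the two-point term can give an arbitrarily poor policy.** Take two states, $\mu=q$ uniform and $c=0$. Then $\Phi=\min(\eta,\ln2)$, whereas $\eta+L=\eta$. Give the agent two actions with this model, and a uniform generative policy. The first action has radius $2t+1$ and is free. The second has radius $1$ and costs $t>0$.

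The assumptions of [1] hold, and the optimal free energy is at most $2\ln 2$. The soft-max built from $\eta+L$ takes the second action with probability $e^t/(1+e^t)$, so its free energy is at least $t/2$. The experiments in [1] use continuous models and are not affected.

**For atomless models, every divergence has a two-variable dual.** Let $\Gamma_\alpha(y)=\sup_{t>0}\{t\ln t+yt-\alpha\varphi(t)\}$. If $\mu$ has no atoms, then

$$\Phi=\inf_{\alpha>0,\ \lambda\in\mathbb R}\big\{\alpha\eta+\lambda+\mathbb E_\mu[\Gamma_\alpha(f-\lambda)]\big\},\tag{4}$$

and this program is convex (Theorem 2). For KL, minimizing out $\lambda$ and shifting $\alpha$ by one returns $\eta+L$.

**For finite models, KL lies at the limit of tractability.** The relevant quantity is the curvature of $\varphi$ relative to that of $t\ln t$,

$$w(s)=e^s\varphi''(e^s).$$

If $w$ is nonincreasing, $b$ bits of $\Phi$ can be computed in time polynomial in $b$ and the input length. If $w$ is nondecreasing and not constant, this is NP-hard, even when $q=\mu$ and $c=0$ (Theorem 3). Theorems 2 and 3 give the following classification, in which $\beta$ is rational.

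| Ambiguity set | $w(s)$ | Atomless $\mu$, $f$ bounded above | Finite $\mu$ |
|---|---|---|---|
| Cressie–Read, order $\beta<1$ (Hellinger, reverse KL) | $e^{(\beta-1)s}$ | $\Phi=\infty$ | polynomial time |
| Jensen–Shannon | $1/(1+e^s)$ | $\Phi=\infty$ | polynomial time |
| KL ($\beta=1$) | $1$ | $\Phi<\infty$ | polynomial time |
| Jeffreys | $1+e^{-s}$ | $\Phi<\infty$ | polynomial time |
| Cressie–Read, order $\beta>1$ ($\chi^2$) | $e^{(\beta-1)s}$ | $\Phi<\infty$ | NP-hard |

**The soft-max of the exact cost is optimal.** For every divergence, a backward recursion on $\Phi$ solves the sequential min-max problem, even if both the policy and the environment may depend on the whole history. The complexity threshold carries over to the policy (Corollary 1).

## Discussion

For a worst-case expected cost, every divergence ball leads to a convex program. For the worst-case free energy, the choice of divergence decides whether the problem is finite and whether it is tractable. A divergence that grows more slowly than KL lets the adversary concentrate an atomless model on small sets and make the free energy infinite. A divergence whose relative curvature increases makes the adversary choose which states to keep, and this choice encodes a partition problem.

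Our results have three limits. The dichotomy does not cover nonsmooth divergences or nonmonotone $w$. For divergences other than KL, we evaluate $\Phi$ only for atomless and for finite models. Finally, the algorithm of Theorem 3(a) has a large exponent, so it settles the complexity class without being a practical method.

## Methods

**Sequential problem.** The state and action spaces are standard Borel. For $k=1,\dots,N$ we are given the following Borel data:

- a trained model and a generative model, $\bar p_k(\cdot|x,u)\ll q_k(\cdot|x,u)$;
- a generative policy $q_k^{u}(\cdot|x)$;
- state and action costs $c_k^x,c_k^u$ with values in $[0,\infty]$;
- a radius $\eta_k(x,u)\in(0,\infty)$.

Policies $\pi=(\pi_k)$ and environments $p=(p_k)$ are universally measurable kernels that may depend on the history. An environment is admissible if $D_\varphi(p_k\|\bar p_k)\le\eta_k$ for every $k$, history and action. From an initial state $x_0$, the free energy, expanded by the chain rule, is

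$$\mathcal J(\pi,p)=\mathbb E\sum_{k=1}^N\Big[D_{\rm KL}(\pi_k\|q_k^u)+c_k^u(U_k)+D_{\rm KL}(p_k\|q_k)+c_k^x(X_k)\Big].$$

The agent minimizes the supremum of $\mathcal J$ over admissible environments.

**Model of computation.** The generator $\varphi$ is fixed. A finite instance consists of positive rational probability vectors $\mu,q$ on $n$ states, a rational vector $c\ge0$ and a rational $\eta>0$, all in binary. *Computing* a quantity means finding it within $2^{-b}$, where $b$ is given in unary.

We call $\varphi$ *regular* if it is $C^3$ on $(0,\infty)$ with $\varphi''>0$ and, in time polynomial in $\ell$, one can produce a rational polynomial $W_0$ with

$$|W_0-w|+|W_0'-w'|\le2^{-\ell}\quad\text{on }[-\ell,\ell].$$

Polynomials are written with all their coefficients. Put $\psi(s)=\varphi'(e^s)=\int_0^sw$, so that $\varphi(e^s)=\int_0^s\psi(y)e^y\,dy$. For regular $\varphi$, these two functions also have such uniform approximations, and they are bounded by $2^{\operatorname{poly}(\ell)}$ on $[-\ell,\ell]$.

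Every generator in the table is regular. For exponentials, use Taylor polynomials. The function $1/(1+e^s)$ is analytic and bounded on $|\operatorname{Im}s|\le\pi/2$, so it suffices to interpolate its derivative at $O(\ell^2)$ Chebyshev points [17, Theorem 8.2] and integrate.

---

# Supplementary Information

## S1 Background

A *generator* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(1)=0$, extended by $\varphi(0)=\varphi(0+)$. We set $D_\varphi(p\|\mu)=\mathbb E_\mu[\varphi(r)]$ if $p$ has a density $r$ with respect to $\mu$, and $D_\varphi=\infty$ otherwise. KL corresponds to $t\ln t-t+1$. The Cressie–Read generator of order $\beta$ has $\varphi''(t)=t^{\beta-2}$.

Since $c\ge0$, we have $\mathbb E_\mu[e^{-f}]\le1$. For $p\ll\mu$,

$$F(p)=\mathbb E_\mu[r(\ln r+f)]\in[0,\infty].$$

If $D_{\rm KL}(p\|\mu)<\infty$, then $\ln r$ is $p$-integrable. In that case $\mathbb E_p[f]>-\infty$ and $F(p)=D_{\rm KL}(p\|\mu)+\mathbb E_p[f]$. In particular, $\mathbb E_\mu[f]\ge0$.

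## S2 Relating The Results With Other Frameworks

The closest work is [1], whose formulation and soft-max recursion we adopt. Its follow-up [2] places a KL ball around the generative model instead of the environment, and treats the resulting problem with a Frank–Wolfe method. Frank–Wolfe methods are also used for smooth nonlinear robust objectives in [3]. Duality for worst-case *expectations* over divergence balls is classical [4–6], as is rectangular robust dynamic programming [7]. We know of no earlier version of (3), of (4) for the free energy, or of the dichotomy.

Several ideas in the proofs come from elsewhere. The two-point reduction is an instance of the edge property of reverse convex programs [8], and its fast evaluation uses matrix searching [9]. Closing a duality gap by Lyapunov's theorem goes back to Aumann and Perles [10], and Theorem 2 applies their method. Subset sum reductions are known for entropy minimization over polytopes [11], and knapsack problems with S-shaped returns are known to be hard [12]. Bounding the number of variables in the convex region is a familiar step for such problems. An exact method for inverse S-shaped objectives appears in [13]. Our polynomial bound in the number of bits uses charts that shrink geometrically towards a singularity, as in analytic parametrization [14], together with real algebraic geometry in fixed dimension [15]. Theorem 3(c) is the usual rounding scheme for knapsack problems.

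## S3 Resolution Details

We begin with KL balls. All identities below hold in $[0,\infty]$.

**Theorem 1.** *Let $D_\varphi=D_{\rm KL}$.*

1. *If $\mu$ is not purely atomic, then $\Phi=\eta+L$.*
2. *If $\mu$ is purely atomic, then $\Phi=\min\{\eta+L,T\}$.*
3. *Suppose that the support of $\mu$ has $n<\infty$ points and $f$ is finite there. Put $M=\max_if_i$ and $\kappa=\max\{-\ln\mu_i:f_i=M\}$. If $\eta\le\kappa$, then $\Phi=\eta+L$. If $\eta>\kappa$, then $\Phi=T<\eta+L$, and some worst-case model is supported on at most two states. The value $T$ can be found within $\varepsilon$ using $O(n\log n+n\log(2+\eta/\varepsilon))$ arithmetic operations, comparisons and logarithms.*

The next result removes the restriction to KL when there are no atoms.

**Theorem 2.** *Let $\mu$ be atomless and $\varphi$ any generator. Then (4) holds, and its objective is jointly convex. If $\liminf_{t\to\infty}\varphi(t)/(t\ln t)=0$, then $\Phi=\infty$. If this lower limit is positive and $f$ is bounded above, then $\Phi<\infty$.*

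For finite instances we obtain the following threshold.

**Theorem 3.** *Let $\varphi$ be regular.*

*(a) If $w$ is nonincreasing, then $\Phi$ can be computed in polynomial time.*

*(b) If $w$ is nondecreasing and not constant, then computing $\Phi$ is NP-hard, even for $q=\mu$ and $c=0$.*

*(c) For any $w$, the value $\Phi$ can be found within $\varepsilon$ in time polynomial in the input length, $\max_ic_i$ and $1/\varepsilon$.*

Part (c) shows that, for bounded costs, the threshold separates running times polynomial in $\log(1/\varepsilon)$ from those polynomial in $1/\varepsilon$.

**The optimal policy.** Set $V_{N+1}=0$. Let $\Phi_k(x,u)$ be the value of (1) for the models $\bar p_k(\cdot|x,u)$ and $q_k(\cdot|x,u)$, the cost $c_k^x+V_{k+1}$ and the radius $\eta_k(x,u)$. Put

$$Q_k=c_k^u+\Phi_k,\qquad V_k(x)=-\ln\int e^{-Q_k(x,u)}\,q_k^u(du|x).$$

**Corollary 1.** *For every generator, $\min_\pi\sup_p\mathcal J(\pi,p)=V_1(x_0)$. The minimum is attained by*

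$$\pi_k^\star(du|x)=e^{V_k(x)-Q_k(x,u)}\,q_k^u(du|x),$$

*with $\pi_k^\star=q_k^u$ where $V_k=\infty$. For finite problems with explicitly listed rational data, $\pi^\star$ can be computed in polynomial time in case (a) of Theorem 3. In case (b), computing it is NP-hard, even for $N=1$ and two actions.*

## S4 Proving The Statements

### S4.1 Instrumental Results

We use the following published results.

- **(F1)** The range of a finite atomless $\mathbb R^d$-valued measure is convex (Lyapunov; [18, Theorem 5.5]).
- **(F2)** Suppose $A_{ij}+A_{i'j'}\ge A_{ij'}+A_{i'j}$ for all $i<i'$ and $j<j'$. Then the largest entry of $A$ can be found with a number of operations and entry evaluations linear in the number of rows plus columns [9].
- **(F3)** On an interval of length $\Delta$, a real polynomial $P$ of degree at most $\nu$ satisfies $\max|P'|\le(2\nu^2/\Delta)\max|P|$ (Markov; [19]).
- **(F4)** For a fixed number of real variables, the sign vectors realized by a finite family of rational polynomials can be listed in time polynomial in their number, degree and coefficient length [15, Chapters 11 and 13]. In particular, systems of polynomial inequalities can be decided in this time.
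- **(F5)** Let $h\ge0$ be upper semianalytic on a Borel subset of a product of standard Borel spaces, with nonempty sections. Its supremum $h^*$ over sections is upper semianalytic. For each $\varepsilon>0$, some universally measurable selection achieves at least $\min(h^*-\varepsilon,1/\varepsilon)$. Sums of nonnegative upper semianalytic functions, and their integrals against Borel kernels, are upper semianalytic [16, Lemma 7.30 and Propositions 7.47, 7.48, 7.50].

The first lemma is classical [4]. We prove it to cover infinite values.

**Lemma 1.** $L=\sup\{\mathbb E_p[f]:D_{\rm KL}(p\|\mu)\le\eta\}$.

**Proof.** Call the supremum $S(\eta)$. The Gibbs inequality $\mathbb E_p[f]\le\alpha D_{\rm KL}(p\|\mu)+\alpha\ln\mathbb E_\mu[e^{f/\alpha}]$ gives $S(\eta)\le L$.

Suppose $S(\eta)<\infty$. The function $S$ is nonnegative, nondecreasing and concave on $[0,\infty)$. It is therefore finite and has a supergradient $\alpha_0\ge0$ at $\eta$. For $\alpha>\alpha_0$ and every $p$ of finite divergence,

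$$\mathbb E_p[f]-\alpha D_{\rm KL}(p\|\mu)\le S(\eta)-\alpha_0\eta.$$

For $p\propto e^{\min(f,j)/\alpha}\mu$, the left side is at least $\alpha\ln\mathbb E_\mu[e^{\min(f,j)/\alpha}]$. Letting $j\to\infty$ gives $L\le S(\eta)+(\alpha-\alpha_0)\eta$. Now let $\alpha\downarrow\alpha_0$. ∎

**Lemma 2.** *For a KL ball, if $D_{\rm KL}(p_1\|\mu)\le\eta\le D_{\rm KL}(p_2\|\mu)<\infty$, then $\Phi\ge\eta+\min(\mathbb E_{p_1}[f],\mathbb E_{p_2}[f])$.*

**Proof.** By dominated convergence, the divergence is continuous on the segment from $p_1$ to $p_2$. It equals $\eta$ at some point $p$ of the segment, and there $F(p)=\eta+\mathbb E_p[f]$. ∎

The last lemma inverts a polynomial, with an error bound that does not depend on the size of its coefficients.

**Lemma 3.** *Let $g$ be a real polynomial of degree at most $\nu$. Suppose that $g'$ is nonnegative and nonincreasing on $[a,a+\Delta]$, and that $g'(a)>0$. Let $P_J$ be the degree-$J$ Taylor polynomial, at $g(a)$, of the local inverse of $g$ near $a$. Then*

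$$|P_J(g(s))-s|\le\Delta2^{-J}\qquad\text{for }a\le s\le a+\frac{\Delta}{24\nu^2}.$$

**Proof.** The maximum of $|g'|$ on the interval is $g'(a)$. Iterating (F3) gives $|g^{(j+1)}(a)|\le(2\nu^2/\Delta)^jg'(a)$. Put $\rho=\Delta/(8\nu^2)$. For complex $z$ with $|z-a|\le\rho$,

$$|g'(z)-g'(a)|\le(e^{1/4}-1)g'(a)\le g'(a)/3.$$

By Rouché's theorem, $g(z)=y$ has exactly one solution in $|z-a|<\rho$ whenever $|y-g(a)|<\frac23\rho g'(a)$. This solution is holomorphic in $y$.

For $a\le s\le a+\rho/3$ we have $|g(s)-g(a)|\le\frac13\rho g'(a)$, which is half that radius. Cauchy's estimates bound the Taylor remainder by $\rho\sum_{j>J}2^{-j}\le\Delta2^{-J}$. ∎

### S4.2 Finding The KL Cost Of Ambiguity

**Proof of Theorem 1.** Lemma 1 gives $\Phi\le\eta+L$ in all cases.

*Part 1.* Choose a set of positive measure on which $\mu$ is atomless and $f\ge-C$, for some constant $C$. Fix a feasible $p_1$ and $t\in(0,1)$. For a subset $B$ of that set with $\mu(B)>0$, put $p_2=(1-t)p_1+t\mu(\cdot|B)$.

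The divergence of $p_2$ is finite by convexity. By data processing it is at least $t\ln(1/\mu(B))-\ln2$, which exceeds $\eta$ for small $B$. Also, $\mathbb E_{p_2}[f]\ge(1-t)\mathbb E_{p_1}[f]-tC$. Apply Lemma 2 and let $t\downarrow0$ to get $\Phi\ge\eta+\mathbb E_{p_1}[f]$. Lemma 1 completes this part.

*Part 2.* Write $G(p)=\min(\eta,D_{\rm KL}(p\|\mu))+\mathbb E_p[f]$. We first show that $\Phi\le T$. We may assume that $f$ is finite at every atom, since otherwise $T=\infty$.

Let $p\ll\mu$ have finite support. The laws on that support with the same mean of $f$ form a polytope defined by nonnegativity and two linear equations. Its vertices have at most two nonzero entries, and the convex function $D_{\rm KL}(\cdot\|\mu)$ is maximal at a vertex. Hence

$$G(p)\le T\quad\text{for every finitely supported }p\ll\mu.\tag{5}$$

Now condition an arbitrary feasible $p$ on finite sets increasing to its support. The divergence and the mean of $f$ converge to those of $p$, so $F(p)=G(p)\le T$.

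Conversely, let $p_1$ be feasible and let $p_2\ll\mu$ have at most two support points. If $p_2$ is feasible, then $\Phi\ge G(p_2)$. Otherwise, Lemma 2 gives $\Phi\ge\min\{\eta+\mathbb E_{p_1}[f],G(p_2)\}$. Taking suprema proves (3).

*Part 3.* Let $i^*$ attain $\kappa$, and let $e_i$ denote the point mass at $i$. If $\eta\le\kappa$, then $T\ge G(e_{i^*})=\eta+M\ge\eta+L$, so $\Phi=\eta+L$.

If $\eta>\kappa$, then $e_{i^*}$ is feasible and $L=M$. A feasible $p$ with $F(p)=\eta+M$ would have divergence $\eta$ and be supported on $\{f=M\}$. By convexity, laws on that set have divergence at most $\kappa$. Since $\Phi$ is attained, it follows that $\Phi<\eta+L$, and hence $\Phi=T$.

Still assuming $\eta>\kappa$, let $p$ attain the supremum defining $T$. If its divergence exceeded $\eta$, then $\mathbb E_p[f]<M$. A point of divergence $\eta$ between $p$ and $e_{i^*}$ would then have free energy above $T=\Phi$. Thus $p$ is feasible and is a worst-case model.

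It remains to compute $T\in[M,M+\eta]$. By (5), $T$ is the maximum of $\min\{\eta+\mathbb E_p[f],F(p)\}$ over the whole simplex. So $T\ge\eta+v$ if and only if $F\ge\eta+v$ at some vertex of the polytope $\{p:\mathbb E_p[f]\ge v\}$. These vertices are the $e_i$ with $f_i\ge v$, which we test directly, and the laws

$$p^{ij}=\frac{x_ie_i+y_je_j}{x_i+y_j},\qquad x_i=\frac1{f_i-v},\quad y_j=\frac1{v-f_j},\qquad f_i>v>f_j.$$

The mean of $f$ under $p^{ij}$ is $v$. The test for $p^{ij}$ is therefore $A_{ij}\ge0$, where

$$A_{ij}=(x_i+y_j)\big(D_{\rm KL}(p^{ij}\|\mu)-\eta\big)=x_i\Big(\ln\frac{x_i}{\mu_i}-\eta\Big)+y_j\Big(\ln\frac{y_j}{\mu_j}-\eta\Big)-(x_i+y_j)\ln(x_i+y_j).$$

Order the rows by increasing $x_i$ and the columns by decreasing $y_j$. A single sort of $f$ gives these orders for every $v$. Convexity of $t\ln t$ yields the hypothesis of (F2), so each value of $v$ costs $O(n)$ operations. Bisection on $v$ finishes the proof. ∎

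### S4.3 Closing The Duality Gap

**Proof of Theorem 2.** The function $\Gamma_\alpha(y)$ is a supremum of affine functions of $(\alpha,y)$, which gives convexity. Since $\Gamma_\alpha(y)\ge y$, the expectation in (4) is well defined. Integrating

$$r(\ln r+f)\le\Gamma_\alpha(f-\lambda)+\lambda r+\alpha\varphi(r)$$

shows that $\Phi$ is at most the right side of (4).

For the converse, assume $\Phi<\infty$, so that $f$ is $\mu$-integrable. Let $\mathcal C\subset\mathbb R^3$ consist of the points

$$(m,d,z)=\mathbb E_\mu\big[(r,\ \varphi(r),\ r(\ln r+f))\big],$$

where $r$ is measurable and takes finitely many values, all in $(0,\infty)$. Given two such functions, apply (F1) to the difference of their integrands. Every convex combination of their two points is then obtained by using one function on a suitable set and the other on its complement. Hence $\mathcal C$ is convex.

The set $\mathcal C$ is disjoint from $\{1\}\times(-\infty,\eta]\times(\Phi,\infty)$. Separation gives $(\lambda,\alpha_0,\gamma)\ne0$, with $\alpha_0,\gamma\ge0$, such that

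$$\gamma z-\lambda(m-1)-\alpha_0(d-\eta)\le\gamma\Phi\quad\text{on }\mathcal C.$$

If $\gamma=0$, then $r\equiv1$ forces $\alpha_0=0$, and $r\equiv2$ and $r\equiv1/2$ force $\lambda=0$. So we may take $\gamma=1$.

Fix $\alpha>\alpha_0$. As $d\ge0$, we have $z-\lambda m-\alpha d\le\Phi-\lambda-\alpha_0\eta$ on $\mathcal C$. Enumerate the positive rationals, starting with $1$. Let $r_j(x)$ be the first maximizer of $t\ln t+(f(x)-\lambda)t-\alpha\varphi(t)$ among the first $j$ of them. Monotone convergence gives

$$\mathbb E_\mu[\Gamma_\alpha(f-\lambda)]\le\Phi-\lambda-\alpha_0\eta.$$

The right side of (4) is thus at most $\Phi+(\alpha-\alpha_0)\eta$. Letting $\alpha\downarrow\alpha_0$ proves (4).

If the lower limit in the statement is zero, then $\Gamma_\alpha\equiv\infty$ for all $\alpha$. If it is positive, then $\Gamma_\alpha$ is finite and nondecreasing on $\mathbb R$ for large $\alpha$. The last two claims follow. ∎

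### S4.4 Establishing The Complexity Threshold

We use two observations about finite instances. First, $|x\ln x-y\ln y|\le\sqrt{|x-y|}$ on $[0,1]$. With $B=\max_i|f_i-\ln\mu_i|$, this gives

$$|F(p)-F(p')|\le n\|p-p'\|_\infty^{1/2}+nB\|p-p'\|_\infty.\tag{6}$$

Second, by convexity, the mixture $p^\theta=(1-\theta)p+\theta\mu$ satisfies

$$D_\varphi(p^\theta\|\mu)\le(1-\theta)D_\varphi(p\|\mu),\qquad p_i^\theta\ge\theta\mu_i.\tag{7}$$

**Proof of Theorem 3(a).** We show that a nearly optimal model lies close to one of polynomially many rational families, each with at most five parameters. We then search these families using (F4).

Put $\varepsilon=2^{-b}$. It suffices to achieve error $O(\varepsilon)$. Round $f$ within $\varepsilon$ to a rational vector, which changes $\Phi$ by at most $\varepsilon$. Call a positive number *moderate* if the absolute value of its logarithm is bounded by a polynomial in $b$ and the input length. All tolerances below are moderate powers of two in $(0,1)$.

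*Step 1: restriction to a box.* By (6), choose $\theta$ such that $|F(p^\theta)-F(p)|\le\varepsilon$ for all $p$. Choose a polynomially bounded integer $R>\max\{\ln(1/\theta),\max_i\ln(1/\mu_i)\}$. In the coordinates $s_i=\ln r_i$, write

$$m(s)=\sum_i\mu_ie^{s_i},\qquad d(s)=\sum_i\mu_i\varphi(e^{s_i}),\qquad F(s)=\sum_i\mu_ie^{s_i}(s_i+f_i).$$

These functions have moderate Lipschitz bounds on $[-R-2,R+2]^n$. Put $\mathcal S=[-R,R]^n$ and $\mathcal S^+=[-R-1,R+1]^n$. Applying (7) to a maximizer gives $s^\circ\in\mathcal S$ with

$$m(s^\circ)=1,\qquad d(s^\circ)\le(1-\theta)\eta,\qquad F(s^\circ)\ge\Phi-\varepsilon.\tag{8}$$

There is also a tolerance $\delta\le\min(\varepsilon,\theta\eta)$ such that

$$s\in\mathcal S^+,\quad|m(s)-1|\le3\delta,\quad d(s)\le\eta+5\delta\quad\Longrightarrow\quad F(s)\le\Phi+2\varepsilon.\tag{9}$$

Indeed, subtract $\ln m(s)$ from every coordinate. For a small enough moderate $\delta$, the Lipschitz bounds show that the resulting probability vector $p$ has divergence at most $(1+\theta)\eta$ and free energy at least $F(s)-\varepsilon$. By (7), $p^\theta$ is feasible, and (9) follows.

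*Step 2: a polynomial surrogate.* Take $W_0$ with $|W_0-w|+|W_0'-w'|\le\zeta$ on $[-R,R]$, and put $W(s)=W_0(s)-2\zeta s$. Since $w'\le0$, the polynomial $W$ is strictly decreasing on $[-R,R]$. Define

$$\Psi(s)=\int_0^sW(y)\,dy,\qquad\tilde d(s)=\sum_i\mu_i\int_0^{s_i}\Psi(y)e^y\,dy.$$

Choose the tolerance $\zeta$ so that $|\tilde d-d|\le\delta$ on $\mathcal S$.

*Step 3: at most two exceptional states.* Let $s^*$ maximize $F-\Lambda(\tilde d-\eta)_+^3$ on $\{s\in\mathcal S:m(s)=1\}$. The penalty vanishes at $s^\circ$, and $F$ is bounded on $\mathcal S$. For large $\Lambda$, (8) therefore gives

$$F(s^*)\ge\Phi-\varepsilon,\qquad d(s^*)\le\eta+2\delta.\tag{10}$$

The constant $\Lambda$ is used only in the analysis.

In the variables $r_i=e^{s_i}$ the constraints are linear. The upper bounds are inactive because $r_i\le1/\mu_i<e^R$. Put $\alpha=3\Lambda(\tilde d(s^*)-\eta)_+^2\ge0$. The first-order conditions provide $\lambda\in\mathbb R$ such that the polynomial $g(s)=\alpha\Psi(s)-s+\lambda$ satisfies

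$$g(s_i^*)\ge f_i,\quad\text{with equality if }s_i^*>-R.\tag{11}$$

Let $\mathcal E=\{i:s_i^*>-R,\ \alpha W(s_i^*)<1\}$. Suppose $|\mathcal E|\ge3$. Then some nonzero vector $v$ supported on $\mathcal E$ has

$$\sum_i\mu_iv_i=\sum_i\mu_i\Psi(s_i^*)v_i=0.$$

The points $r^*+tv$ are feasible for small $|t|$, and $\tilde d$ has zero derivative along this line at $t=0$. The second derivative of the penalized objective at $t=0$ is therefore

$$\sum_i\mu_iv_i^2\,\frac{1-\alpha W(s_i^*)}{r_i^*}>0.$$

This contradicts maximality, so $|\mathcal E|\le2$.

Let $\tau=\max_{i\notin\mathcal E}s_i^*$, with $\tau=-R$ if there is no such index. If $\tau>-R$, then $\alpha W(\tau)\ge1$. In that case $\alpha>0$, and $g'=\alpha W-1$ is decreasing on $[-R,\tau]$ and positive on $[-R,\tau)$.

*Step 4: rational formulas for the other states.* Choose a tolerance $\xi$ such that moving a point of $\mathcal S$ by at most $\xi$ in each coordinate changes $m$, $d$ and $F$ by at most $\delta$. Put $\nu=\deg\Psi$ and $\gamma=1-1/(24\nu^2)$. Choose a polynomially bounded $J$ with $2R\gamma^J\le\xi$, and define the nodes

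$$a_l=\tau-(\tau+R)\gamma^l,\qquad l=0,\dots,J.$$

For $i\notin\mathcal E$, let $l(i)$ be the largest $l$ with $g(a_l)<f_i$. Set

$$\hat s_i=\begin{cases}-R&\text{if there is no such }l,\\ \tau&\text{if }l(i)=J,\\ P_{J,l(i)}(f_i)&\text{otherwise,}\end{cases}$$

where $P_{J,l}$ is the Taylor polynomial of Lemma 3 for the base point $a_l$. For $i\in\mathcal E$, set $\hat s_i=s_i^*$.

We claim that $\|\hat s-s^*\|_\infty\le\xi$. By (11) and the monotonicity of $g$, the first case occurs exactly when $s_i^*=-R$. This covers every $i\notin\mathcal E$ if $\tau=-R$. In the second case, $s_i^*$ lies in $(a_J,\tau]$, an interval of length at most $\xi$. In the third case, with $l=l(i)$, we have $s_i^*\in(a_l,a_{l+1}]$ and $a_{l+1}-a_l=(\tau-a_l)/(24\nu^2)$. Lemma 3 on $[a_l,\tau]$ bounds the error by $2R\,2^{-J}\le\xi$.

Now regard $\alpha,\lambda,\tau$ as indeterminates. Write $g(a_l+z)-g(a_l)=z(g'(a_l)+U(z))$, where $U(0)=0$. By Lagrange inversion, the coefficient of $(y-g(a_l))^j$ in $P_{J,l}(y)$, for $1\le j\le J$, is

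$$\frac1j\sum_{h=0}^{j-1}\binom{-j}{h}\,g'(a_l)^{-j-h}\,[z^{j-1}]\,U(z)^h.$$

So each $P_{J,l}(f_i)$ is a rational function of $(\alpha,\lambda,\tau)$ with polynomial degree and coefficient length, and it can be written down in polynomial time.

*Step 5: the algorithm.* The indices $l(i)$ are determined by the signs of the $n(J+1)$ polynomials $g(a_l)-f_i$ in $(\alpha,\lambda,\tau)$. List their sign vectors using (F4). Each sign vector, paired with a set $\mathcal E$ of at most two indices, defines a rational map $\hat s$ of at most five variables: $\alpha$, $\lambda$, $\tau$ and the coordinates in $\mathcal E$. There are polynomially many such maps.

Replace $e^s$ and $\varphi(e^s)$ by polynomials, obtaining $\hat m,\hat d,\hat F$ within $\delta$ of $m,d,F$ on $\mathcal S^+$. *Accept* a rational number $y$ if, for one of the maps, the system

$$\hat s\in\mathcal S^+,\qquad|\hat m(\hat s)-1|\le2\delta,\qquad\hat d(\hat s)\le\eta+4\delta,\qquad\hat F(\hat s)\ge y$$

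has a real solution at which the denominators of $\hat s$ are nonzero. Clearing these denominators with even powers leaves a system of polynomial size in at most five variables. By (F4), acceptance is decided in polynomial time.

By (9), every accepted $y$ is at most $\Phi+3\varepsilon$. By (10) and Step 4, every $y\le\Phi-3\varepsilon$ is accepted. Since $|\Phi|\le B+\ln n$, polynomially many bisection steps locate $\Phi$ within $O(\varepsilon)$. ∎

**Proof of Theorem 3(b).** The positive function $w$ is bounded on $(-\infty,0]$, so $\varphi(0)=\int_{-\infty}^0w(s)e^s\,ds$ is finite. Truncating this integral shows that it is computable in polynomial time. Define

$$K(s)=e^{-s}\big(\varphi(e^s)-\varphi(0)\big)=\int_{-\infty}^0\psi(s+y)e^y\,dy.$$

Then $K'(s)=\int_{-\infty}^0w(s+y)e^y\,dy>0$ and $K''=w-K'$. Since $w$ is nondecreasing and not constant, $K''\ge0$ everywhere and $K''(s)>0$ for all large $s$.

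Fix an integer $v\ge4$ with $K''(\sigma)>0$, where $\sigma=\ln v$. Put $H(0)=0$ and

$$H(t)=t\big[K(\ln t)-K(\sigma)-K'(\sigma)(\ln t-\sigma)\big],\qquad t>0.$$

The bracket is convex in $\ln t$, vanishes only at $t=v$, and has positive second derivative there. In particular, it is bounded below by a positive constant for $t\le1$. Hence there is $\gamma_0>0$ with

$$H(t)\ge\gamma_0\min\{1,\operatorname{dist}(t,\{0,v\})^2\},\qquad t\ge0.\tag{12}$$

Let $\eta_0=\varphi(0)+K(\sigma)=(1-1/v)\varphi(0)+\varphi(v)/v>0$. Averaging the identity $\varphi(t)=\varphi(0)+tK(\ln t)$ gives, for every $p$,

$$D_\varphi(p\|\mu)=\eta_0+K'(\sigma)\big(D_{\rm KL}(p\|\mu)-\sigma\big)+\sum_i\mu_iH(r_i).\tag{13}$$

Given positive integers $z_1,\dots,z_n$ with sum $Z$, it is NP-hard to decide whether some subset sums to $Z/v$. Indeed, take an instance of PARTITION [20] with total $2Y$ and append the integer $(v-2)Y$. The target becomes $Y$, and the new integer is too large to be used.

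Set $\mu_i=q_i=z_i/Z$ and $c=0$, so that $F=D_{\rm KL}(\cdot\|\mu)$. Fix an integer $C>(1+K'(\sigma))/\gamma_0$, which depends only on $\varphi$. Put $\xi=1/(CZ^3)$ and compute a rational $\eta\in[\eta_0,\eta_0+\xi]$.

If some set $I$ has $\mu(I)=1/v$, then $\mu(\cdot|I)$ is feasible by (13). Hence $\Phi\ge\sigma$.

Conversely, suppose a feasible $p$ has $F(p)>\sigma-\xi$. By (13), $\sum_i\mu_iH(r_i)\le(1+K'(\sigma))\xi$. As $\mu_i\ge1/Z$, inequality (12) puts every $r_i$ at distance less than $1/Z$ from $\{0,v\}$. Let $I$ collect the indices with $r_i$ near $v$. Since $\sum_i\mu_ir_i=1$, we get $|1-v\mu(I)|<1/Z$. The left side is an integer multiple of $1/Z$, so $\mu(I)=1/v$.

Thus $\Phi\ge\sigma$ on yes-instances and $\Phi\le\sigma-\xi$ on no-instances. Computing $O(\log Z)$ bits of $\Phi$ distinguishes the two. ∎

**Proof of Theorem 3(c).** By (6) and (7), there is a positive $p$ with $D_\varphi(p\|\mu)\le(1-\theta)\eta$ and $F(p)\ge\Phi-\varepsilon$, where $1/\theta$ is polynomial in $n$, $B$ and $1/\varepsilon$. Here $B=\max_i(c_i-\ln q_i)$.

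For a positive integer $Z$, round each deviation $p_i-\mu_i$ towards zero to a multiple of $1/Z$. The rounded deviations have a sum of absolute value less than $n/Z$. Cancel this sum by moving deviations of the same sign further towards zero along the grid.

The result is a probability vector $\hat p$ with $\|\hat p-p\|_\infty\le(n+1)/Z$, and each $\hat p_i$ lies between $\mu_i$ and $p_i$. Since $\varphi$ is monotone on each side of $1$, the divergence has not increased. By (6), $F(\hat p)\ge\Phi-2\varepsilon$ for some $Z$ polynomial in $n$, $B$ and $1/\varepsilon$.

We search the grid $\prod_i\big((\mu_i+\mathbb Z/Z)\cap(0,1]\big)$ by dynamic programming. Round each summand of $F$, which lies in $[-1,B]$, within $\varepsilon/n$ to a multiple of $\varepsilon/n$. Evaluate each summand of $D_\varphi$ within $\theta\eta/(2n)$. For each prefix of the coordinates, each total deviation and each rounded total of $F$, store the least computed divergence. This table has polynomial size.

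Output the largest rounded total among the complete vectors with zero total deviation and computed divergence at most $(1-\theta/2)\eta$. All these vectors are feasible, and $\hat p$ is one of them. The output is therefore within $3\varepsilon$ of $\Phi$. ∎

### S4.5 Finding The Policy

**Proof of Corollary 1.** Radon–Nikodym derivatives on a standard Borel space have jointly Borel versions, obtained as martingale limits along a generating sequence of finite partitions. Hence $D_\varphi$ and $D_{\rm KL}$ are Borel functions of the pair of measures, and the ambiguity sets have Borel graphs. By (F5) and backward induction, $Q_k$ is upper semianalytic. So is

$$V_k=-\ln\Big(1-\int(1-e^{-Q_k})\,dq_k^u\Big).$$

Thus $\pi^\star$ is universally measurable.

Let $\mathcal J_k$ be the expected sum of the first $k$ stage terms of $\mathcal J$ and of $V_{k+1}(X_k)$. Then $\mathcal J_0=V_1(x_0)$ and $\mathcal J_N=\mathcal J$. Given the history up to $X_{k-1}$, stage $k$ and the terminal term contribute

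$$D_{\rm KL}(\pi_k\|q_k^u)+\mathbb E_{\pi_k}\Big[c_k^u+D_{\rm KL}(p_k\|q_k)+\mathbb E_{p_k}[c_k^x+V_{k+1}]\Big].\tag{14}$$

For admissible $p_k$, the bracket is at most $Q_k$. The Gibbs variational principle gives $D_{\rm KL}(\pi_k\|q_k^u)+\mathbb E_{\pi_k}[Q_k]\ge V_k$, with equality at $\pi_k^\star$. Under $\pi^\star$ we therefore have $\mathcal J_k\le\mathcal J_{k-1}$, and so $\sup_p\mathcal J(\pi^\star,p)\le V_1(x_0)$.

Now fix any $\pi$ and any admissible $p_1,\dots,p_{k-1}$. Use in (14) the selections from (F5), and let $\varepsilon\downarrow0$ along a sequence. Fatou's lemma gives $\sup_{p_k}\mathcal J_k\ge\mathcal J_{k-1}$. Applying this for $k=N,\dots,1$ yields $\sup_p\mathcal J(\pi,p)\ge V_1(x_0)$.

Both $c\mapsto\Phi$ and $Q_k\mapsto V_k$ are 1-Lipschitz in the supremum norm, so numerical errors add along the recursion. In each one-step problem we discard the states outside the support of $\mu$ and renormalize $q$, which shifts $\Phi$ by a known constant. Theorem 3(a) then gives $Q_k$, and hence $\pi^\star$, in polynomial time.

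For hardness, take $N=1$, zero costs and a uniform generative policy on two actions. Give the first action the instance from Theorem 3(b). For the second, let the trained and generative models be the same point mass, so that its cost of ambiguity is zero. The first action then has optimal probability $1/(1+e^\Phi)$. This is at most $1/(1+v)$ on yes-instances and at least $1/(1+ve^{-\xi})$ on no-instances. The gap is of order $\xi$, so $O(\log Z)$ bits of the policy decide the instance. ∎
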